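\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Gauss}{\textsc{Gauss}}

\title{Faster Variance Reduction for Rectangular\\ Bilinear Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strongly convex-concave saddle-point problems made of a bilinear term, given by an $n\times d$ matrix with $n\geqslant d$, and of a non-separable term accessed through its proximal operator. Let $L\leqslant F$ be the normalized operator and Frobenius norms of the matrix. For dense matrices, the accelerated variance-reduced method of Balamurugan and Bach runs in time $\tilde O(nd+nd^{1/2}F)$, and later methods for this class have the same exponents. We give a linearly convergent algorithm with expected running time $\tilde O\big(nd+nL+n(dF)^{2/3}+(nd)^{3/4}F\big)$. Up to logarithms, this is never worse, and it is polynomially better for tall ill-conditioned problems. The gain rests on three facts: (a) the error of a subsampled matrix-vector product can be made exactly Gaussian, (b) old errors can be removed as fast as new ones appear, so that the total error keeps a fixed distribution, and (c) a $d$-dimensional iterate cannot adapt much to an $n$-dimensional error, so that the removal compensates for almost all of the new noise.
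\end{abstract}

\section{Introduction}

Stochastic methods are fast on large learning problems because one observation can be processed without touching the others. This is no longer possible when the loss couples the observations, as ranking losses and robust objectives do. Such problems may be written as
\begin{equation}\label{eq:saddle}
\min_{x\in\rb^d}\max_{y\in\rb^n}\ y^\top Kx+M(x,y),
\end{equation}
where $K\in\rb^{n\times d}$, and $M$ is strongly convex-concave with a cheap proximal operator. Exchanging the two players if needed, we assume $n\geqslant d$.

Balamurugan and Bach~\cite{bb} extended variance reduction~\cite{svrg} to saddle-point problems, with Eq.~\eqref{eq:saddle} as their main application. Let $Z$ be the time needed for one pass over $K$, and $F$ the Frobenius norm of $K$ normalized by the strong convexity constants. Their accelerated method~\cite[Theorem~3]{bb} runs in time $\tilde O(Z+\sqrt{Zn}\,F)$, where $\tilde O$ hides logarithmic factors. Later work removed a logarithm~\cite{am,kovalev} and showed that the underlying finite-sum rate is optimal for linear-span methods that treat the components as black boxes~\cite{hxz}. To our knowledge, no better worst-case exponents are known for Eq.~\eqref{eq:saddle} with a general $M$.

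We improve these exponents by controlling the \emph{distribution} of the sampling error, in addition to its variance. Our contributions are as follows.
\begin{itemize}
\item[--] In Sections~\ref{sec:gauss} and~\ref{sec:snag}, we give an accelerated gradient method in which $Kx$ is only known up to a Gaussian error of fixed distribution. With $O(P)$ passes over $K$, it spends time $\tilde O(nF^2/P^2+dF^2)$ on sampling, where existing methods spend $nF^2/P$.
\item[--] In Section~\ref{sec:acc}, we obtain our main result (Theorem~\ref{th:acc}). For $M(x,y)=f(x)-g(y)$, with the proximal operators used in~\cite{bb}, Eq.~\eqref{eq:saddle} can be solved in expected time
\[
\tilde O\big(Z+nL+Z^{2/3}n^{1/3}F^{2/3}+Z^{1/2}(nd)^{1/4}F\big),
\]
where $L\leqslant F$ is the normalized operator norm. In the last term, the larger dimension $n$ of the earlier bound is replaced by the geometric mean $\sqrt{nd}$.
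\item[--] In Section~\ref{sec:ext}, we prove the same bound for functions $M$ that couple $x$ and $y$, provided that their proximal operator accepts one step-size per block.
\end{itemize}

\section{Composite Bilinear Saddle-Point Problems}\label{sec:setup}

We study Eq.~\eqref{eq:saddle}, with $K\neq0$, under the following assumptions.
\begin{itemize}
\item[(A)] $M(x,y)=M_0(x,y)+\frac\lambda2\|x\|^2-\frac\gamma2\|y\|^2$, where $M_0$ is closed, proper and convex-concave, and $\lambda,\gamma>0$ are known. There is then a unique saddle point $(x_\ast,y_\ast)$. As in~\cite{bb}, distances are measured with $\Omega(x,y)^2=\lambda\|x\|^2+\gamma\|y\|^2$.

\item[(B)] For all $(x',y')$ and all $\sigma_x,\sigma_y>0$, the saddle point of
\begin{equation}\label{eq:prox}
M(x,y)+\tfrac{\lambda}{2\sigma_x}\|x-x'\|^2-\tfrac{\gamma}{2\sigma_y}\|y-y'\|^2
\end{equation}
can be computed in time $O(n+d)$. When $M(x,y)=f(x)-g(y)$, this asks for the proximal operators of $f$ and $g$, as in~\cite{bb}. For other functions $M$ it is stronger than the assumption of~\cite{bb}, where $\sigma_x=\sigma_y$.

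\item[(C)] The non-zero entries of $K$ are listed by rows, and any entry can be read in constant time. Real arithmetic, elementary functions, and draws of uniform or standard Gaussian variables have unit cost.
\end{itemize}
We write $Z=\mathrm{nnz}(K)+n+d$ and $F=\|K\|_F/\sqrt{\lambda\gamma}$, and we let $L$ be any known number such that $\|K\|_{\rm op}/\sqrt{\lambda\gamma}\leqslant L\leqslant F$. A random point $(x,y)$ has \emph{precision} $\varepsilon$ if
\[
\E\,\Omega(x-x_\ast,y-y_\ast)^2\leqslant\varepsilon\,\Omega(x_0-x_\ast,y_0-y_\ast)^2,
\]
where $(x_0,y_0)$ is the starting point. After rescaling $x$ and $y$, we may assume that $\lambda=\gamma=1$, which we do from Section~\ref{sec:gauss} on. We write $\prox_f^\sigma(x')=\arg\min_x\sigma f(x)+\frac12\|x-x'\|^2$.

\subsection{Examples in machine learning}

\textbf{Non-separable losses.} With $M(x,y)=f(x)-g(y)$, Eq.~\eqref{eq:saddle} is the minimization of $f(x)+g^\ast(Kx)$, with $n$ observations and $d$ features. The loss $g^\ast$ may be any smooth convex function of the whole vector of predictions, such as the pairwise ranking loss of~\cite{bb}. Our gain concerns the common situation $n\gg d$.

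\textbf{Robust learning.} When an adversary reweights the observations, $g$ is a strongly convex penalty plus the indicator function of the admissible weights, a set which is rarely a product of intervals. If the proximal operator needs a sort, our bounds grow by at most a factor $\log n$.

\subsection{Existing batch algorithms}

Accelerated primal-dual methods~\cite{cp} need $\tilde O(1+L)$ products with $K$ and $K^\top$; note that $L\geqslant F/\sqrt d$. Cutting-plane methods~\cite{vaidya} on the primal problem need $\tilde O(d)$ products. Karmarkar, O'Carroll and Sidford~\cite{kos1,kos2} learn a low-rank model of $K$ during the optimization, which in Euclidean geometry leads to $\tilde O(1+F^{2/3})$ products. Each product takes time $Z$.

\subsection{Existing stochastic algorithms}

SVRG and SAGA run in time $\tilde O(Z+nF^2)$, and in time $\tilde O(Z+\sqrt{Zn}\,F)$ with an outer proximal-point loop~\cite{bb}. The latter bound is also reached by variance-reduced extragradient and optimistic methods~\cite{cjst,am,kovalev}; see~\cite{zhou} for recent optimal finite-sum rates without strong monotonicity. Better bounds are available under extra structure, for instance when $g$ is a sum of functions of single coordinates~\cite{spdc}, or for sparse games on balls and simplices~\cite{coord}.

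The closest work is by Carmon, Jambulapati, Jin and Sidford~\cite{ball}. They minimize the maximum of $n$ linear functions to additive accuracy $\epsilon$ in time $\tilde O(nd+n(d/\epsilon)^{2/3}+d/\epsilon^2)$. We borrow their plan: run a primal accelerated method, maintain $Kx$ approximately along its slowly moving iterates, and sample rows to estimate gradients. Our Theorem~\ref{th:snag} gives a bound of the same shape. Their method corrects the error on $Kx$ by rejection sampling from the softmax distribution, which is specific to that loss. The difficulty addressed here is to deal with this error for a loss about which nothing is known but convexity and smoothness.

\subsection{Convergence rates and running-time complexities}

Table~\ref{table} lists the bounds for dense matrices. Two points help in reading it.
\begin{itemize}
\item[--] Let $T=F\sqrt{n/Z}$. Counted in passes and up to logarithms, the bound of~\cite{bb} is $1+T$, and ours is at most
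\[
1+T^{2/3}+(d/n)^{1/4}\,T+(n/Z)^{1/2}\,T .
\]
For $T\geqslant1$, we thus gain a factor of order at least $\min\{T^{1/3},(n/d)^{1/4},(Z/n)^{1/2}\}$. No assumption on the spectrum of $K$ is made, and fast matrix multiplication is not used.
\item[--] For a dense matrix with $n=d^3$ and $F=d^{3/2}$, each batch or stochastic bound quoted above for a general $g$ is of order at least $d^5$. Ours is $\tilde O(d^{14/3})$.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
Algorithms & Complexity\\
\hline
Accelerated batch~\cite{cp} & $nd+ndL$\\
SVRG/SAGA~\cite{bb} & $nd+nF^2$\\
Accelerated variance reduction~\cite{bb,cjst,am} & $nd+nd^{1/2}F$\\
\hline
SNAG, given $\nabla g^\ast$ (Theorem~\ref{th:snag}) & $nd+nL+n(dF)^{2/3}+dF^2$\\
Accelerated SNAG (Theorems~\ref{th:acc} and~\ref{th:coupled}) & $nd+nL+n(dF)^{2/3}+(nd)^{3/4}F$\\
\hline
\end{tabular}
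\caption{Running times for a dense matrix with $n\geqslant d$ and no separability across coordinates. The factor $\log(1/\varepsilon)$ and the logarithms of problem parameters are omitted.\label{table}}
\end{table}

\section{Gaussian Sampling of Matrix-Vector Products}\label{sec:gauss}

Estimating $K\Delta$ with variance $s^2$ per coordinate takes about $F^2\|\Delta\|^2/s^2$ sampled entries. At the same price, the error can be made exactly Gaussian. The following lemma is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Assume (C). After a preprocessing of $K$ in time $O(Z)$, there is a procedure $\Gauss(\Delta,s)$ which, for any $\Delta\in\rb^d$ and $s>0$, returns a sample from $\Nc(K\Delta,s^2I_n)$ in expected time $O(n+F^2\|\Delta\|^2/s^2)$.
\end{lemma}

The procedure is a rejection sampler whose test uses a Poisson number of unbiased estimates. This device is not new: it comes from the exact simulation of diffusions~\cite{beskos}, and was recently used for sampling with stochastic gradients~\cite{ccdr}. What matters here is that the law of the error does not depend on $\Delta$. Successive errors are therefore independent, even when the vectors $\Delta$ are chosen adaptively.

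\section{SNAG: Stationary-Noise Accelerated Gradient}\label{sec:snag}

In this section we minimize $f(x)+h(Kx)$, where $f$ is closed, proper and $1$-strongly convex, and $h$ is convex with a $1$-Lipschitz gradient. We assume that $\prox_f^\sigma$ and $\nabla h$ can be computed in time $O(n)$. This is Eq.~\eqref{eq:saddle} with $h=g^\ast$, and $y_\ast=\nabla h(Kx_\ast)$.

Algorithm~\ref{alg} starts from a standard accelerated stochastic gradient method~\cite{lan}, with iterates $x_t$, running averages $\bar x_t$ and query points $v_t$. As in~\cite{am}, the iterates are pulled towards the average $\tilde x$ of the previous epoch, which limits how far they move. The gradient of $h$ is taken at a point $w_t=Kv_t+\xi_t$, as in randomized smoothing~\cite{dbw}. Here, however, the perturbation $\xi_t$ is the accumulated error of the subsampled products. The algorithm learns it only at the beginning of each epoch, with one pass over $K$. It then subtracts the known error $\zeta$ little by little, at the pace which keeps $\xi_t\sim\Nc(0,\nu^2I_n)$ at all times.

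\begin{algorithm}[t]
\caption{One stage of SNAG}\label{alg}
\begin{algorithmic}
\REQUIRE Starting point $x_0$, noise level $r>0$, integer $P\geqslant1$
\STATE Set $m=\max\{2,\lceil 2L/P\rceil\}$, \ $\alpha=1/(mP)$, \ $S=32mP$, \ $b=\lceil128\alpha F^2\rceil$
\STATE Set $\ell=3\log(1/\alpha)$, \ $\nu^2=r^2/(n+P^2d\ell)$, \ $c_j=\sqrt{1-j/(2m)}$, \ $\pi_i=\|K_{i\cdot}\|^2/F^2$
\STATE Set $\bar x_0=v_0=\tilde x=x_0$, compute $\tilde y=\nabla h(Kx_0)$ and $K^\top\tilde y$, and draw $w_0\sim\Nc(Kx_0,\nu^2I_n)$
\FOR{$t_0=0,m,2m,\dots,S-m$}
\STATE Compute exactly $\zeta=w_{t_0}-Kv_{t_0}$, \ $u=\alpha(\tilde x-v_{t_0})$ \ and \ $Ku$
\FOR{$j=0$ to $m-1$, with $t=t_0+j$}
\STATE $y_t=\nabla h(w_t)$; sample $i_1,\dots,i_b$ independently from $\pi$
\STATE $G_t=K^\top\tilde y+\frac1b\sum_{k=1}^b\pi_{i_k}^{-1}(y_t-\tilde y)_{i_k}K_{i_k\cdot}^\top$
\STATE $x_{t+1}=\arg\min_x\ \alpha f(x)+\alpha G_t^\top x+\frac12\|x-x_t\|^2+\frac1{2m}\|x-\tilde x\|^2$
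\STATE $\bar x_{t+1}=(1-\alpha)\bar x_t+\alpha x_{t+1}$, \quad $v_{t+1}=(1-\alpha)\bar x_{t+1}+\alpha x_{t+1}$
\STATE $\Delta_t=v_{t+1}-v_t-(1-\alpha)^ju$
\STATE $w_{t+1}=w_t+(1-\alpha)^jKu+\Gauss(\Delta_t,\nu/\sqrt{2m})-(c_j-c_{j+1})\zeta$
\ENDFOR
\STATE $\tilde x\leftarrow\frac1m\sum_{j=1}^mx_{t_0+j}$
\ENDFOR
\ENSURE $x_{\rm out}=\frac1S\sum_{t=1}^S\bar x_t$
\end{algorithmic}
\end{algorithm}

The full method chains $k$ stages. Given $x_0$, it computes
\[
q=2+L^2,\qquad R^2=q^3\,\big\|x_0-\prox^1_f\big(x_0-K^\top\nabla h(Kx_0)\big)\big\|^2 .
\]
If $R=0$, then $x_0=x_\ast$ and no stage is needed. Otherwise, stage $i=0,\dots,k-1$ starts from the previous output and uses $r^2=2^{-i}R^2/32$. The method returns the last output $x$, together with $y=\nabla h(Kx)$. The next theorem is proved in Appendix~\ref{app:snag}.

\begin{theorem}\label{th:snag}
Under (C) and the assumptions of this section, for any integer $P\geqslant1$, the output of SNAG after $k$ stages satisfies
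\[
\E\big[\|x-x_\ast\|^2+\|y-y_\ast\|^2\big]\leqslant 2^{1-k}q^5\,\|x_0-x_\ast\|^2 .
\]
Each stage takes expected time $O\big(PZ+nL+(n/P^2+d\ell)F^2\big)$, where $\ell=O(\log(2+L+P))$.
\end{theorem}

Taking $P=\lceil(nF^2/Z)^{1/3}\rceil$ gives the corresponding line of Table~\ref{table}.

\textbf{Where the gain comes from.} Suppose that $n\geqslant P^2d\ell$. A stage injects errors of total variance of order $Pr^2$, but the error present at any given time has variance at most $r^2$. The usual analysis pays for all injected noise, whereas ours only pays for the noise that is present. We can thus afford $P$ times more variance, that is, $P$ times fewer samples.

This would be immediate if the iterates were independent of the noise, because $\E h(Kx+\xi_t)$ does not depend on $t$ for a fixed $x$. They are not, since the same noise is used over many iterations. The main step of the proof, Lemma~\ref{lem:noise} in Appendix~\ref{app:noise}, shows that an \emph{arbitrary} dependence has a small effect when $d$ is small compared to $n$.

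\section{Acceleration}\label{sec:acc}

The term $dF^2$ is reduced by an outer proximal-point loop~\cite{ppa}, used in the same way as in~\cite{bb}. Let $M(x,y)=f(x)-g(y)$ and $\tau\geqslant1$. Given the current point $(x',y')$, we solve approximately
\begin{equation}\label{eq:ppa}
\min_x\max_y\ y^\top(K/\tau)x+f_\tau(x)-g_\tau(y),
\end{equation}
where $f_\tau=f/\tau+\frac12\|\cdot-x'\|^2$ and $g_\tau=g/\tau+\frac12\|\cdot-y'\|^2$. Section~\ref{sec:snag} applies with constants $L/\tau$ and $F/\tau$, and with $h=g_\tau^\ast$. The gradient $\nabla h(w)=\prox_g^{1/\tau}(y'+w)$ is a single proximal step. We choose
\begin{equation}\label{eq:param}
\Lambda=\log(3+F),\quad
P=\Big\lceil\min\big\{(nF^2/Z)^{1/3},(n/d)^{1/2}\big\}\Big\rceil,\quad
\tau=\max\Big\{1,F\sqrt{\tfrac{n\Lambda}{ZP^3}}\Big\}.
\end{equation}
An outer iteration runs SNAG on Eq.~\eqref{eq:ppa} from $x'$, and replaces $(x',y')$ by its output. The number of stages is the smallest $k$ such that $2^{1-k}q^5\leqslant(16\tau)^{-2}$, where now $q=2+L^2/\tau^2$. Our main result is proved in Appendix~\ref{app:acc}.

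\begin{theorem}\label{th:acc}
Assume (A)-(B)-(C), with $M(x,y)=f(x)-g(y)$. After $N$ outer iterations,
\[
\E\,\Omega(x_N-x_\ast,y_N-y_\ast)^2\leqslant e^{-N/(8\tau)}\,\Omega(x_0-x_\ast,y_0-y_\ast)^2 .
\]
Any precision $\varepsilon\in(0,1/2]$ is reached in expected time
\begin{equation}\label{eq:main}
O\Big(\big[Z+nL+Z^{2/3}n^{1/3}F^{2/3}+Z^{1/2}(nd)^{1/4}F\big]\,\log^{3/2}(3+F)\,\log\tfrac1\varepsilon\Big).
\end{equation}
\end{theorem}

\section{Extension to Coupled Terms and Monotone Operators}\label{sec:ext}

\textbf{Coupled terms.} A general $M$ can be split by adding $d$ dual variables. With $\kappa=L+\tau$, let
\begin{equation}\label{eq:lift}
\hat K=\begin{pmatrix}K\\ \kappa I_d\end{pmatrix},\qquad
\hat f(x)=\tfrac12\|x\|^2,\qquad
\hat g(y,p)=\tfrac12\|y\|^2+\sup_x\big\{\kappa p^\top x-M_0(x,y)\big\}.
\end{equation}
We run the method of Section~\ref{sec:acc} on $(\hat K,\hat f,\hat g)$, with the parameters of Eq.~\eqref{eq:param}, and we apply the block $\kappa I_d$ without subsampling. Although $\hat g$ need not be strongly convex in $p$, the outer loop converges at the same rate. This gives the following result, proved in Appendix~\ref{app:coupled}.

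\begin{theorem}\label{th:coupled}
Assume (A)-(B)-(C). Any precision $\varepsilon\in(0,1/2]$ is reached in the expected time given by Eq.~\eqref{eq:main}.
\end{theorem}

\textbf{Monotone operators.} The proofs use the strong monotonicity of $\partial f$, and never the values of $f$. Theorems~\ref{th:snag} and~\ref{th:acc} therefore hold when $\partial f$ is replaced by a maximal strongly monotone operator on $\rb^d$, and $\prox_f^\sigma$ by its resolvent. On the high-dimensional side, we do use that $\nabla h$ is a gradient.

\section{Conclusion}

We have shown that the running time of accelerated variance reduction for bilinear saddle-point problems can be improved by a polynomial factor on rectangular matrices, without any separability across coordinates. The result is theoretical, and we have not optimized its constants. It gives no gain for square matrices, and it does not cover finite sums with non-bilinear components. We do not know whether the exponents are optimal. In particular, it remains open whether $(nd)^{3/4}F$ can be lowered to $n^{1/2}dF$, the rate of coordinate methods for separable losses~\cite{spdc}.

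\appendix

\section{Standard Facts}

\textbf{Smooth convex functions.} If $H$ is convex with a $1$-Lipschitz gradient, then~\cite[Theorem~2.1.5]{nest}
\begin{equation}\label{eq:smooth}
\tfrac12\|\nabla H(w')-\nabla H(w)\|^2\leqslant H(w')-H(w)-\nabla H(w)^\top(w'-w)\leqslant\tfrac12\|w'-w\|^2 .
\end{equation}
If moreover $H\geqslant0$, the upper bound implies
\begin{equation}\label{eq:self}
\|\nabla H(w)\|^2\leqslant2H(w)\qquad\mbox{and}\qquad H(w)\leqslant2H(w+\xi)+\|\xi\|^2 .
\end{equation}

\textbf{Change of measure.} For probability measures $\mu,\Pi$ and a $\mu$-integrable function $\Theta$, the Donsker--Varadhan inequality (see, e.g.,~\cite{catoni}) states that
\begin{equation}\label{eq:dv}
\textstyle\int\Theta\,d\mu\leqslant\mathrm{KL}(\mu\,\|\,\Pi)+\log\int e^{\Theta}d\Pi .
\end{equation}

\textbf{Resolvents.} Let $A$ be maximal monotone with $0\in A(z_\ast)$, and let $J=(I+A/\tau)^{-1}$. Then $\|Jz-z\|\leqslant\|z-z_\ast\|$. If $A$ is $1$-strongly monotone, then also $\|Jz-z_\ast\|\leqslant\frac{\tau}{1+\tau}\|z-z_\ast\|$~\cite{ppa}.

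\section{Proof for Gaussian Sampling (Lemma~\ref{lem:gauss})}\label{app:gauss}

A finite distribution can be sampled in constant time after a linear-time preprocessing~\cite{vose}. We do this once for the squared entries of each row of $K$, and once per call for the squared entries of $\Delta$. The coordinates of the output are generated independently. Fix a row, seen as a vector $a\in\rb^d$, and let $\Gamma=\|a\|\|\Delta\|$. If $\Gamma=0$, we return a sample from $\Nc(0,s^2)$. Otherwise, let $c=a^\top\Delta/\Gamma\in[-1,1]$, which is not known to the algorithm.

\textbf{A coin of mean $c$.} Draw an index $j$ with probability $p_j=\frac12(a_j^2/\|a\|^2+\Delta_j^2/\|\Delta\|^2)$, and let $\chi=a_j\Delta_j/(\Gamma p_j)$. Then $\E\chi=c$, and $|\chi|\leqslant1$ by the arithmetic-geometric mean inequality. Output $+1$ with probability $(1+\chi)/2$, and $-1$ otherwise. This coin has mean $c$, and each flip takes constant time.

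\textbf{A sample from $\Nc(\beta c,1)$, for a given $\beta\in(0,1]$.} Repeat the following trial until it accepts. Draw $V\sim\Nc(\beta,1)$ and a uniform sign $\varsigma$. Reject if $V\leqslant0$. Otherwise, flip the coin a Poisson number of times, with mean $2\beta V$, and accept $Y=\varsigma V$ if every flip equals $\varsigma$.

Given $V>0$ and $\varsigma$, the trial accepts with probability $\exp(-\beta V(1-c\varsigma))$. Let $\varphi$ be the standard Gaussian density. The density of accepting the value $y$ in one trial is
\[
\tfrac12\,\varphi(|y|-\beta)\,e^{-\beta|y|+\beta cy}=\tfrac12\,e^{-\beta^2(1-c^2)/2}\,\varphi(y-\beta c).
\]
The accepted value thus has law $\Nc(\beta c,1)$, and a trial accepts with probability at least $\frac12e^{-1/2}$. A Poisson variable of mean $\theta$ is drawn in expected time $O(1+\theta)$ by adding exponential variables, so a trial takes constant expected time. By Wald's identity, so does the whole loop.

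\textbf{Rescaling.} Let $N=\lceil\Gamma^2/s^2\rceil$ and $\beta=\Gamma/(s\sqrt N)\leqslant1$. With independent samples $Y_1,\dots,Y_N$ as above, $sN^{-1/2}\sum_kY_k$ has law $\Nc(a^\top\Delta,s^2)$. The sum of the numbers $N$ over all rows is at most $n+F^2\|\Delta\|^2/s^2$, which proves the lemma.

\section{Exchanging Old Noise for New Noise}\label{app:noise}

In the next lemma, $W+c\zeta$ and $W+c'\zeta+\omega$ have the same law, but $X$ may depend on $(W,\zeta)$ in any way. The proof combines two classical tools: the Gaussian change of variables~\cite{ramer}, and the PAC-Bayesian use of Eq.~\eqref{eq:dv}~\cite{catoni}.

\begin{lemma}\label{lem:noise}
Let $H:\rb^n\to[0,\infty)$ be convex with a $1$-Lipschitz gradient, let $\|K\|_{\rm op}\leqslant L$, and let $0<c'<c\leqslant1$ and $\delta=c-c'$. Let $X\in\rb^d$ and $W\in\rb^n$ be square-integrable random vectors. Let $\zeta\sim\Nc(0,\nu^2I_n)$ be independent of $W$, and let $\omega\sim\Nc(0,(c^2-c'^2)\nu^2I_n)$ be independent of $(X,W,\zeta)$. Fix $x_\ast\in\rb^d$ and set $D=\E\|X-x_\ast\|^2$. Then, for all $P\geqslant1$ and $\rho>0$,
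\begin{align*}
\Big(1-\frac\delta P\Big)\E H(KX+W+c'\zeta+\omega)
\leqslant{}&\E H(KX+W+c\zeta)+\frac{L^2\rho^2}2\\
&+\frac{\delta\nu^2}{2P}\Big[n+P^2d\log\Big(1+\frac D{\rho^2}\Big)\Big].
\end{align*}
\end{lemma}

\textbf{Interpolation.} Let $X'=X+\eta$, where $\eta\sim\Nc(0,\frac{\rho^2}dI_d)$ is independent of all other variables. For $\theta\in[c',c]$, let $H_\theta$ be the convolution of $H$ with $\Nc(0,(c^2-\theta^2)\nu^2I_n)$, and let
\[
\psi(\theta)=\E H_\theta(KX'+W+\theta\zeta).
\]
Jensen's inequality and Eq.~\eqref{eq:smooth}, both applied with respect to $\eta$, give
\begin{equation}\label{eq:ends}
\psi(c')\geqslant\E H(KX+W+c'\zeta+\omega),\qquad
\psi(c)\leqslant\E H(KX+W+c\zeta)+\tfrac12L^2\rho^2 .
\end{equation}
For $\theta<c$, the function $H_\theta$ is non-negative and infinitely differentiable, with $0\preccurlyeq\nabla^2H_\theta\preccurlyeq I$. It satisfies the heat equation $\partial_\theta H_\theta=-\theta\nu^2\tr\nabla^2H_\theta$. Uniformly in $\theta$, it grows at most quadratically and its gradient at most linearly. By dominated convergence, $\psi$ is continuous on $[c',c]$, and on $(c',c)$ we have
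\begin{equation}\label{eq:deriv}
-\psi'(\theta)=\E\big[\theta\nu^2\tr\nabla^2H_\theta-\zeta^\top\nabla H_\theta\big],
\end{equation}
with derivatives taken at $KX'+W+\theta\zeta$.

\textbf{An exponential bound for a fixed $x$.} Fix $\theta\in(c',c)$. For $x\in\rb^d$, define the random variable
\[
\Theta(x)=\frac{\theta\nu^2\tr\nabla^2H_\theta-\zeta^\top\nabla H_\theta}{P\nu^2}-\frac{\|\nabla H_\theta\|^2}{2P^2\nu^2}-\frac n{2P^2},
\]
with derivatives taken at $Kx+W+\theta\zeta$. For fixed $x$ and $W$, the map $\zeta\mapsto\zeta+\frac1P\nabla H_\theta(Kx+W+\theta\zeta)$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism of $\rb^n$. We use it as a change of variables in the integral of the density of $\Nc(0,\nu^2I_n)$. Since $\zeta$ is independent of $W$, this gives
\[
1=\E\Big[\det\Big(I+\frac\theta P\nabla^2H_\theta\Big)\exp\Big(-\frac{\zeta^\top\nabla H_\theta}{P\nu^2}-\frac{\|\nabla H_\theta\|^2}{2P^2\nu^2}\Big)\,\Big|\,W\Big].
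\]
As $\log(1+a)\geqslant a-a^2/2$ for $a\geqslant0$, the logarithm of the determinant is at least $\frac\theta P\tr\nabla^2H_\theta-\frac n{2P^2}$. Therefore $\E e^{\Theta(x)}\leqslant1$ for every deterministic $x$.

\textbf{From a fixed $x$ to $X'$.} Let $\Pi=\Nc(x_\ast,\frac{\rho^2+D}dI_d)$, which is deterministic. Conditionally on $(X,W,\zeta)$, the vector $X'$ has law $\mu=\Nc(X,\frac{\rho^2}dI_d)$, and
\[
\mathrm{KL}(\mu\,\|\,\Pi)=\frac d2\Big[\log\frac{\rho^2+D}{\rho^2}+\frac{\rho^2+\|X-x_\ast\|^2}{\rho^2+D}-1\Big].
\]
The variable $\Theta(X')$ is integrable, because it grows at most quadratically in $(X',W,\zeta)$. We apply Eq.~\eqref{eq:dv} conditionally on $(X,W,\zeta)$ and take expectations. By Jensen's inequality and Tonelli's theorem, $\E\log\int e^\Theta d\Pi\leqslant\log\int\E e^\Theta d\Pi\leqslant0$. Hence
\[
\E\,\Theta(X')\leqslant\tfrac d2\log(1+D/\rho^2).
\]
We multiply by $P\nu^2$, and use Eq.~\eqref{eq:deriv} together with $\|\nabla H_\theta\|^2\leqslant2H_\theta$. This yields
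\[
-\psi'(\theta)\leqslant\frac{\psi(\theta)}P+C,\qquad
C=\frac{\nu^2}{2P}\Big[n+P^2d\log\Big(1+\frac D{\rho^2}\Big)\Big].
\]
The derivative of $e^{(\theta-c)/P}\psi(\theta)$ is thus at least $-C$ on $(c',c)$, so that $e^{-\delta/P}\psi(c')\leqslant\psi(c)+C\delta$. The lemma follows from $e^{-\delta/P}\geqslant1-\delta/P\geqslant0$ and Eq.~\eqref{eq:ends}.

\section{Proofs for the New Stochastic Algorithms}

\subsection{SNAG (Theorem~\ref{th:snag})}\label{app:snag}

Define
\[
H(w)=h(w)-h(Kx_\ast)-y_\ast^\top(w-Kx_\ast),\qquad \Ec(x)=\|x-x_\ast\|^2+H(Kx).
\]
The function $H$ is convex and non-negative, it vanishes at $Kx_\ast$, and $\nabla H=\nabla h-y_\ast$ is $1$-Lipschitz. We first study one stage, with deterministic inputs $x_0$ and $r$. The parameters satisfy
\[
\alpha\leqslant\tfrac12,\qquad\alpha L\leqslant\tfrac12,\qquad\alpha S=32,\qquad\ell\geqslant1,\qquad n\nu^2\leqslant r^2 .
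\]
All iterates are square-integrable, by induction. With $\xi_t=w_t-Kv_t$, we write
\begin{gather*}
U_t=\E H(K\bar x_t+\xi_t),\quad a_t=\E\|x_t-x_\ast\|^2,\quad \bar a_t=\E\|\bar x_t-x_\ast\|^2,\quad \tilde a=\E\|\tilde x-x_\ast\|^2,\\
Q_t=\tfrac18\E\|x_{t+1}-x_t\|^2+\tfrac1{2m}\E\|x_{t+1}-\tilde x\|^2,
\end{gather*}
where $\tilde x$ is the reference point used at iteration $t$.

\textbf{Law of the noise.} Write the output of \Gauss{} at iteration $t$ as $K\Delta_t+\omega_t$. By Lemma~\ref{lem:gauss}, $\omega_t$ has law $\Nc(0,\frac{\nu^2}{2m}I_n)$ and is independent of everything computed before that call, including $\bar x_{t+1}$. The update of $w_t$ gives $\xi_{t+1}=\xi_t+\omega_t-(c_j-c_{j+1})\zeta$. Within an epoch we therefore have
\[
\xi_{t_0+j}=c_j\zeta+W_j,\qquad \zeta=\xi_{t_0},\qquad W_j=\omega_{t_0}+\dots+\omega_{t_0+j-1},
\]
and $W_j$ is independent of $\zeta$. Since $c_j^2+j/(2m)=1$, induction over the epochs shows that $\xi_t\sim\Nc(0,\nu^2I_n)$ for all $t$.

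\textbf{Effect of updating the noise.} We apply Lemma~\ref{lem:noise} with $X=\bar x_{t+1}$, $W=W_j$, $\omega=\omega_t$, $c=c_j$, $c'=c_{j+1}$ and $\rho^2=\alpha^3r^2$. Since $c_j+c_{j+1}\geqslant1$, we have $\delta\leqslant\frac1{2m}$, and so $\delta/P\leqslant\alpha/2$. Moreover, $L^2\rho^2/2\leqslant\alpha r^2/8$ and $\log(1+D/\rho^2)\leqslant\ell+D/r^2$. By the definition of $\nu$, the last term of the lemma is at most
\[
\tfrac\alpha4\nu^2\big[n+P^2d\ell+P^2dD/r^2\big]\leqslant\tfrac\alpha4(r^2+D).
\]
Here $D=\bar a_{t+1}$, and thus
\begin{equation}\label{eq:A}
(1-\tfrac\alpha2)U_{t+1}\leqslant\E H(K\bar x_{t+1}+\xi_t)+\tfrac\alpha2(r^2+\bar a_{t+1}).
\end{equation}

\textbf{Effect of the gradient step.} Let $l_t(x)=H(w_t)+(y_t-y_\ast)^\top K(x-v_t)$ be the linearization of $x\mapsto H(Kx+\xi_t)$ at $v_t$. By convexity, $l_t(\bar x_t)\leqslant H(K\bar x_t+\xi_t)$. The lower bound of Eq.~\eqref{eq:smooth}, with $w=w_t$ and $w'=Kx_\ast$, gives
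\[
l_t(x_\ast)\leqslant(y_t-y_\ast)^\top\xi_t-\tfrac12\|y_t-y_\ast\|^2\leqslant\|\xi_t\|^2-\tfrac14\|y_t-y_\ast\|^2 .
\]
Since $\bar x_{t+1}-v_t=\alpha(x_{t+1}-x_t)$ and $\alpha L\leqslant\frac12$, the upper bound of Eq.~\eqref{eq:smooth} gives
\[
H(K\bar x_{t+1}+\xi_t)\leqslant l_t(\bar x_{t+1})+\tfrac18\|x_{t+1}-x_t\|^2 .
\]
Finally, $l_t(\bar x_{t+1})=(1-\alpha)l_t(\bar x_t)+\alpha l_t(x_\ast)+\alpha(y_t-y_\ast)^\top K(x_{t+1}-x_\ast)$. Taking expectations, with $\E\|\xi_t\|^2\leqslant r^2$, we get
\begin{align}
\E H(K\bar x_{t+1}+\xi_t)\leqslant{}&(1-\alpha)U_t+\alpha r^2-\tfrac\alpha4\E\|y_t-y_\ast\|^2+\tfrac18\E\|x_{t+1}-x_t\|^2\notag\\
&+\alpha\E(y_t-y_\ast)^\top K(x_{t+1}-x_\ast).\label{eq:B}
\end{align}

\textbf{Proximal step and row sampling.} The optimality conditions for $x_{t+1}$ and $x_\ast$ are
\[
x_t-x_{t+1}+\tfrac1m(\tilde x-x_{t+1})-\alpha G_t\in\alpha\,\partial f(x_{t+1}),\qquad -K^\top y_\ast\in\partial f(x_\ast).
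\]
By the strong monotonicity of $\partial f$, after expanding the inner products,
\begin{align*}
\alpha\E(G_t-K^\top y_\ast)^\top(x_{t+1}-x_\ast)\leqslant{}&\frac{a_t-a_{t+1}}2+\frac{\tilde a-a_{t+1}}{2m}-\alpha a_{t+1}\\
&-\tfrac12\E\|x_{t+1}-x_t\|^2-\tfrac1{2m}\E\|x_{t+1}-\tilde x\|^2 .
\end{align*}
Let $e_t=G_t-K^\top y_t$. Conditionally on everything computed before the rows are sampled, $e_t$ has mean zero and second moment at most $F^2\|y_t-\tilde y\|^2/b$. In particular, $\E e_t^\top(x_t-x_\ast)=0$. Using Young's inequality, the choice of $b$, and $\|\tilde y-y_\ast\|^2\leqslant2H(Kx_0)$, we obtain
\begin{align*}
-\alpha\E e_t^\top(x_{t+1}-x_\ast)&\leqslant\tfrac14\E\|x_{t+1}-x_t\|^2+\alpha^2\E\|e_t\|^2\\
&\leqslant\tfrac14\E\|x_{t+1}-x_t\|^2+\tfrac\alpha{64}\E\|y_t-y_\ast\|^2+\tfrac\alpha{32}H(Kx_0).
\end{align*}
The left-hand sides of the last two displays add up to the last term of Eq.~\eqref{eq:B}. Combining with Eq.~\eqref{eq:A}, and dropping a negative multiple of $\E\|y_t-y_\ast\|^2$, we arrive at
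\begin{align}
&(1-\tfrac\alpha2)U_{t+1}-(1-\alpha)U_t+\alpha a_{t+1}-\tfrac\alpha2\bar a_{t+1}+Q_t\notag\\
&\hspace{3cm}\leqslant\frac{a_t-a_{t+1}}2+\frac{\tilde a-a_{t+1}}{2m}+\frac{3\alpha}2r^2+\frac\alpha{32}H(Kx_0).\label{eq:step}
\end{align}

\textbf{Summing over a stage.} We sum Eq.~\eqref{eq:step} over $t=0,\dots,S-1$, using three observations.
\begin{itemize}
\item[--] By convexity, the value of $\tilde a$ in the next epoch is at most the average of $a_{t+1}$ over the current one. The terms $(\tilde a-a_{t+1})/(2m)$ thus sum to at most $a_0/2$, as do the terms $(a_t-a_{t+1})/2$.
\item[--] The terms in $U$ sum to at least $\frac\alpha2\sum_{t=1}^SU_t-U_0$, and $U_0\leqslant H(Kx_0)+r^2/2$.
\item[--] By convexity, $\bar a_{t+1}\leqslant(1-\alpha)\bar a_t+\alpha a_{t+1}$. Since $\bar a_0=a_0$, this gives $\alpha\sum_{t=1}^Sa_t\geqslant\alpha\sum_{t=1}^S\bar a_t-a_0$.
\end{itemize}
With $\alpha S=32$, we obtain
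\begin{equation}\label{eq:sum}
\frac\alpha2\sum_{t=1}^S(U_t+\bar a_t)+\sum_{t=0}^{S-1}Q_t\leqslant2\Ec(x_0)+49r^2 .
\end{equation}
By Eq.~\eqref{eq:self}, $\E\,\Ec(\bar x_t)\leqslant\bar a_t+2U_t+r^2$. As $\Ec$ is convex, it follows that
\begin{equation}\label{eq:stage}
\E\,\Ec(x_{\rm out})\leqslant r^2+\frac4{\alpha S}\big(2\Ec(x_0)+49r^2\big)\leqslant\tfrac14\Ec(x_0)+8r^2 .
\end{equation}

\textbf{Running time of a stage.} The exact products take time $O(PZ)$. There are $S=O(L+P)$ iterations, so that proximal steps, gradients of $h$ and vector operations take time $O(nL+PZ)$. Sampling rows takes time $O(Sbd)=O(Sd+dF^2)$. By Lemma~\ref{lem:gauss}, the calls to \Gauss{} take expected time
\[
O\Big(Sn+\frac{mF^2}{\nu^2}\sum_t\E\|\Delta_t\|^2\Big).
\]
To bound this sum, fix an epoch and let, for $t=t_0+j$,
\[
\phi_j=v_t-\tilde x-(1-\alpha)^j(v_{t_0}-\tilde x),\qquad \chi_j=x_{t+1}-\tilde x+(1-\alpha)(x_{t+1}-x_t).
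\]
The updates give $v_{t+1}-\tilde x=(1-\alpha)(v_t-\tilde x)+\alpha\chi_j$. Hence
\[
\phi_0=0,\qquad \phi_{j+1}=(1-\alpha)\phi_j+\alpha\chi_j,\qquad \Delta_t=\phi_{j+1}-\phi_j=\alpha(\chi_j-\phi_j).
\]
By convexity, $\alpha\|\phi_j\|^2\leqslant\|\phi_j\|^2-\|\phi_{j+1}\|^2+\alpha\|\chi_j\|^2$, so that $\sum_{j<m}\|\phi_j\|^2\leqslant\sum_{j<m}\|\chi_j\|^2$. The sum of $\|\Delta_t\|^2$ over the epoch is therefore at most $4\alpha^2\sum_{j<m}\|\chi_j\|^2$. Since $m\geqslant2$, we also have $\E\|\chi_j\|^2\leqslant8mQ_t$. Using Eq.~\eqref{eq:sum} and $\alpha m=1/P$,
\[
\frac{mF^2}{\nu^2}\sum_t\E\|\Delta_t\|^2\leqslant\frac{32F^2}{P^2\nu^2}\big(2\Ec(x_0)+49r^2\big)
=32F^2\Big(\frac n{P^2}+d\ell\Big)\Big(49+\frac{2\Ec(x_0)}{r^2}\Big).
\]
The expected time of a stage is thus
\begin{equation}\label{eq:time}
O\Big(PZ+nL+(n/P^2+d\ell)\,F^2\,\big(1+\Ec(x_0)/r^2\big)\Big).
\end{equation}

\textbf{Chaining the stages.} Let $\Phi(x)=K^\top\nabla h(Kx)$, which is monotone and $L^2$-Lipschitz, and let $x^+=\prox_f^1(x_0-\Phi(x_0))$. The vector $x_0-x^++\Phi(x^+)-\Phi(x_0)$ belongs to $(\partial f+\Phi)(x^+)$, so that strong monotonicity gives $\|x^+-x_\ast\|\leqslant(1+L^2)\|x_0-x^+\|$. Since the proximal operator is non-expansive, we also have $\|x^+-x_\ast\|\leqslant(1+L^2)\|x_0-x_\ast\|$. Each of $\|x_0-x^+\|$ and $\|x_0-x_\ast\|$ is thus at most $q$ times the other. As $\Ec(x_0)\leqslant q\|x_0-x_\ast\|^2$, we get
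\[
\Ec(x_0)\leqslant R^2\leqslant q^5\|x_0-x_\ast\|^2 .
\]
Let $x^{(i)}$ be the input of stage $i$. Applying Eq.~\eqref{eq:stage} conditionally on $x^{(i)}$, with $r^2=2^{-i}R^2/32$, shows by induction that $\E\,\Ec(x^{(i)})\leqslant2^{-i}R^2$. In particular, the last factor of Eq.~\eqref{eq:time} has expectation at most $33$ at every stage. Finally, for $y=\nabla h(Kx)$, Eq.~\eqref{eq:self} gives $\|x-x_\ast\|^2+\|y-y_\ast\|^2\leqslant2\Ec(x)$. This proves Theorem~\ref{th:snag}.

Note that $L$ was only used as an upper bound on $\|K\|_{\rm op}$. The constant $F$ was only used to bound the variance of $G_t$ and the cost of \Gauss.

\subsection{Acceleration (Theorem~\ref{th:acc})}\label{app:acc}

\textbf{Convergence.} Write $z=(x,y)$ and $A(z)=(\partial f(x)+K^\top y)\times(\partial g(y)-Kx)$. The solution of Eq.~\eqref{eq:ppa} is $Jz'$, with $J=(I+A/\tau)^{-1}$. Since $A$ is $1$-strongly monotone and $\tau\geqslant1$,
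\begin{equation}\label{eq:contract}
\|Jz'-z_\ast\|\leqslant\big(1-\tfrac1{8\tau}\big)\|z'-z_\ast\|,\qquad\|Jz'-z'\|\leqslant\|z'-z_\ast\| .
\end{equation}
Let $z''$ be the output of SNAG. Conditionally on $z'$, Theorem~\ref{th:snag} and the choice of $k$ give $\E\|z''-Jz'\|^2\leqslant(16\tau)^{-2}\|z'-z_\ast\|^2$. By Minkowski's inequality,
\[
\E\|z''-z_\ast\|^2\leqslant\big(1-\tfrac1{16\tau}\big)^2\|z'-z_\ast\|^2\leqslant e^{-1/(8\tau)}\|z'-z_\ast\|^2 .
\]
This proves the first claim, and $\lceil8\tau\log(1/\varepsilon)\rceil$ outer iterations suffice.

\textbf{Running time.} Since $Z\geqslant n$, we have $P\leqslant1+F^{2/3}$ and $\tau\leqslant1+F\sqrt\Lambda$. Together with $L\leqslant F$, this shows that $k$ and $\ell$ are $O(\Lambda)$. Since $P\leqslant2\sqrt{n/d}$, we have $n/P^2+d\ell=O(n\Lambda/P^2)$. By Theorem~\ref{th:snag}, applied with $L/\tau$ and $F/\tau$, the total expected time is $O(\Lambda\log\frac1\varepsilon)$ times
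\[
\tau PZ+nL+\frac{n\Lambda F^2}{P^2\tau}\leqslant PZ+nL+2F\sqrt{Zn\Lambda/P},
\]
where we have used the value of $\tau$. The definition of $P$ gives
\[
PZ\leqslant Z+Z^{2/3}n^{1/3}F^{2/3},\qquad
F\sqrt{Zn/P}\leqslant\max\big\{Z^{2/3}n^{1/3}F^{2/3},\ Z^{1/2}(nd)^{1/4}F\big\},
\]
and Eq.~\eqref{eq:main} follows.

\subsection{Coupled terms (Theorem~\ref{th:coupled})}\label{app:coupled}

For a convex-concave function $M$, let $T_M=\partial_xM\times\partial_y(-M)$. We use the following fact on partial conjugates~\cite[Theorems~34.2 and~37.5]{rock}. If $M_0$ is closed, proper and convex-concave, then $\Psi(y,s)=\sup_x\{s^\top x-M_0(x,y)\}$ is closed, proper and convex, and $(\eta,x)\in\partial\Psi(y,s)$ if and only if $(s,\eta)\in T_{M_0}(x,y)$. For the function $\hat g$ of Eq.~\eqref{eq:lift}, this reads
\begin{equation}\label{eq:partial}
(\eta,\kappa x)\in\partial\hat g(y,p)\iff(\kappa p+x,\eta)\in T_M(x,y).
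\end{equation}
The saddle-point problem defined by $(\hat K,\hat f,\hat g)$ has the maximal monotone operator
\[
\hat A(x,y,p)=\{x+K^\top y+\kappa p\}\times\big(\partial\hat g(y,p)-(Kx,\kappa x)\big).
\]
Let $p_\ast=-(x_\ast+K^\top y_\ast)/\kappa$. Since $(-K^\top y_\ast,Kx_\ast)\in T_M(x_\ast,y_\ast)$, Eq.~\eqref{eq:partial} shows that $(x_\ast,y_\ast,p_\ast)$ is a zero of $\hat A$. We start from $p_0=-(x_0+K^\top y_0)/\kappa$. As $\kappa^2\geqslant1+L^2$, adding this variable at most doubles the initial squared distance.

\textbf{Contraction.} Translate the variables so that $(x_\ast,y_\ast,p_\ast)$ is the origin. Let $z=(x,y,p)$ and $z^+=(I+\hat A/\tau)^{-1}z$. We have $\tau(z-z^+)\in\hat A(z^+)$, and $\hat g-\frac12\|y\|^2$ is convex, so that $\tau(z-z^+)^\top z^+\geqslant\|x^+\|^2+\|y^+\|^2$. Equivalently,
\[
\|z\|^2-\|z^+\|^2\geqslant\|z-z^+\|^2+\tfrac2\tau\big(\|x^+\|^2+\|y^+\|^2\big).
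\]
The first block of the inclusion is $\kappa p^+=\tau(x-x^+)-x^+-K^\top y^+$. Since $\kappa\geqslant\max\{\tau,1,L\}$, it gives $\|p^+\|^2\leqslant3(\|x-x^+\|^2+\|x^+\|^2+\|y^+\|^2)$. Therefore
\[
\|z^+\|^2\leqslant3\|z-z^+\|^2+4\big(\|x^+\|^2+\|y^+\|^2\big)\leqslant3\tau\big(\|z\|^2-\|z^+\|^2\big),
\]
and so $\|z^+\|^2\leqslant(1-\frac1{4\tau})\|z\|^2$. Both inequalities of Eq.~\eqref{eq:contract} thus hold for $\hat A$. The subproblems of Eq.~\eqref{eq:ppa} remain $1$-strongly convex-concave because of their proximal terms, so that the convergence argument of Appendix~\ref{app:acc} applies.

\textbf{Proximal operator.} We return to the original variables. The point $(y,p)=\prox_{\hat g}^{1/\tau}(y',p')$ is characterized by $\tau(y'-y,p'-p)\in\partial\hat g(y,p)$. Write $p=p'-\kappa x/\tau$, and let $\sigma=(\kappa^2/\tau-1)^{-1}$, which is positive because $\kappa>\tau\geqslant1$. By Eq.~\eqref{eq:partial}, the condition becomes
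\[
\big(\sigma^{-1}(\sigma\kappa p'-x),\ \tau(y'-y)\big)\in T_M(x,y).
\]
This says that $(x,y)$ is the saddle point of Eq.~\eqref{eq:prox}, with center $(\sigma\kappa p',y')$ and step-sizes $(\sigma,1/\tau)$. By (B), it is computed in time $O(n)$.

\textbf{Running time.} The matrix $\hat K/\tau$ has at most $2n$ rows, and operator norm at most $2+2L/\tau$. We use this bound in place of $L/\tau$, both in SNAG and in the choice of $k$. The contribution of the last $d$ rows to $G_t$ is computed exactly. In \Gauss, their product with $\Delta_t$ is computed exactly, and Gaussian noise is added to it. Both operations take time $O(d)$. The variance of $G_t$ and the cost of \Gauss{} are then still governed by $F/\tau$. By the remark closing Appendix~\ref{app:snag}, the running-time analysis of Appendix~\ref{app:acc} is unchanged up to constant factors. Running the method to precision $\varepsilon/2$ proves Theorem~\ref{th:coupled}.

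\end{document}
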